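\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\PL}{\mathbf{P}^{\Lambda}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Robust Behavior Forces Good Values:\\ A Sharp Limit on Misspecification in Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Gopalan call a misspecified linear bandit robust if every weighted least-squares fit of its mean rewards selects the optimal arm, and they prove that $\epsilon$-greedy and LinUCB have sublinear regret on such instances. Their linear examples use one or two features and can lie far from the model. We determine how far a robust instance can lie from a richer model. Let $K$ random arms be described by a fixed number $d\ge3$ of analytic features that vary, up to scale, in at least two directions. Then the misspecification of every robust instance is at most $K^{-(d-1)+o(1)}$ times its reward range. The exponent is attained for every $d\ge 3$. Above this threshold, every instance has two sampling distributions whose fits rank the arms in almost opposite orders. On a continuum of arms, bounded robust instances are exactly realizable. For models with an intercept, contextual or not, the misspecification of a robust instance on random arms is also negligible compared with its smallest gap.
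\end{abstract}

\section{Introduction}

A bandit algorithm that fits a linear reward model weights the arms by how often it has played them. If the model is wrong, the fit depends on these weights. \citet{bg} isolate the instances on which this dependence is harmless: their \emph{robust observation region} consists of the reward vectors whose fit selects the optimal arm under every weighting. On this region they prove $\widetilde O(\sqrt T)$ regret bounds for $\epsilon$-greedy and LinUCB, with no term for the approximation error.

These bounds are of interest to the extent that the region reaches away from the model. With one or two features it can reach very far. One would like the same for the models used in applications, such as polynomials in several attributes, radial basis functions, or points on a sphere. We therefore ask: \emph{how misspecified can a robust instance be?}

We answer this question for arms indexed by points of a domain, with $d$ analytic features that have at least two degrees of freedom up to scale (Assumption~\ref{as:features}). Our contributions are the following.

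\begin{enumerate}
\item For $K$ random arms, the misspecification of every robust instance is at most $K^{-(d-1)+o(1)}$ times its reward range. For every instance with a larger error, the weights can turn the fitted ranking upside down (Theorem~\ref{th:reversal} and Corollary~\ref{co:width}).
\item The exponent $d-1$ is optimal. For each $d\ge3$ we construct robust instances that attain it (Theorem~\ref{th:tight}).
\item For any arm set that comes within distance $h$ of every point of the domain, the relative misspecification is $O(h)$. On the whole domain, robustness implies realizability (Corollary~\ref{co:width}). Both statements fail, in every dimension $d\ge2$, for polynomial features of one variable (Proposition~\ref{pr:examples}).
\item If the model has an intercept, one robust comparison between two arms already forces a good fit at all arms. For random arms, with or without contexts, a robust instance has misspecification at most $K^{-(d-2)+o(1)}$ times its \emph{smallest} gap (Theorem~\ref{th:pair} and Corollaries~\ref{co:gap} and~\ref{co:context}).
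\end{enumerate}

The upper bounds hold for all reward vectors at once, so the rewards may be chosen after the arms are drawn. They are asymptotic in the number of arms, with the feature map fixed. They limit the reach of the robustness criterion, and do not say that a particular algorithm fails on every instance outside it.

\paragraph{Illustrative Example}
Place the arms in $[0,1]$ and use the features $(1,z)$. Every strictly increasing reward function is robust, because the line through any two points of its graph has positive slope. Such a function can be close to a step, and so far from every line.

Now place the arms in the unit square and fit planes, so that $d=3$. Suppose there are arms at $(0,\frac12)$, $(1,\frac12)$ and $(\frac12,\frac12+t)$. Raising the third reward by $\rho$ changes the slope of the plane through these three arms by $\rho/t$. Among $K$ random arms, a typical arm has lines through two other arms passing at distance about $K^{-2}$ on either side of it. Hence a single reward cannot be moved by much more than $K^{-2}$.

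This count does not bound the robust region, because all $K$ rewards can move together. On the interval, the same count allows a single reward to move by only $K^{-1}$, yet joint moves of constant size are robust. Our main task is to prove that, with two degrees of freedom, joint moves gain nothing in the exponent.

\subsection{Related Work}

Worst-case lower bounds for misspecified linear bandits are due to \citet{ghosh} and \citet{lsw}. \citet{zhang} obtain constant regret, with high probability, when the uniform error is below $\Delta_{\min}/\sqrt d$ up to logarithmic factors. \citet{liu23} allow errors proportional to the gaps, and \citet{liu24} and \citet{liu25} raise the permitted proportion to order $1/\sqrt d$. \citet{kha} and \citet{maran} give examples in which a small approximation error leads to large regret. Those examples choose a bad error for the learner. Our results concern every error, including the one most favorable to the learner. We know of no earlier bound on the distance from the robust observation region to the model.

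The set of weighted least-squares fits was studied by \citet{gl} and \citet{forsgren}. \citet{buja} relate correct specification to invariance of the \emph{whole} fit under reweighting; we assume only that its maximizer is invariant. The distinction between one and two degrees of freedom goes back to \citet{mairhuber} and \citet{curtis}, who showed that interpolation on a multidimensional domain is singular for some nodes. Nearly singular nodes are also our starting point.

For affine features, the problem is related to order types of point sets. \citet{goaoc} and \citet{gp} prove rigidity theorems for limits and for extensions of order types. \citet{devillers} find the scale $K^{-2}$, up to logarithms, at which one of $K$ random planar points can move while the others stay fixed. This is the count in our example. The union bound in Theorem~\ref{th:tight} is of the kind used there and by \citet{cardinal}. Lemma~\ref{le:trace} uses the trace method of \citet{fk}.

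\section{Problem Statement and Results}

We treat linear bandits first, then contextual bandits, and then the examples that show the results to be sharp.

\subsection{Linear Bandits}

\paragraph{Problem Statement}
There are $K$ arms with mean rewards $\mu\in\R^K$. The feature matrix $\Phi\in\R^{K\times d}$ has rows $\phi_i^\top$ and rank $d$. A \emph{sampling distribution} is a nonnegative diagonal matrix $\Lambda$ of trace one for which $\Phi^\top\Lambda\Phi$ is invertible. Its model estimate is
\[
\PL(\mu)=(\Phi^\top\Lambda\Phi)^{-1}\Phi^\top\Lambda\mu ,
\]
and its \emph{fit} is $\Phi\PL(\mu)$. If $\Lambda$ is supported on a set $J$ of $d$ arms, the estimate is the \emph{basic solution} $\Phi_J^{-1}\mu_J$.

\begin{definition}[\textbf{Robust Instance}, \citealp{bg}]
The instance $\mu$ is \emph{robust} if it has a unique optimal arm, and this arm is the unique maximizer of every fit.
\end{definition}

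Our examples use the following characterization.

\begin{fact}[\citealp{bg}, Section 2.1]\label{fa:basic}
An instance with unique optimal arm $k$ is robust if and only if $k$ is the unique maximizer of $\Phi\Phi_J^{-1}\mu_J$ for every $J$ with $\Phi_J$ invertible.
\end{fact}

Write $\osc(g)=\max g-\min g$. The largest gap is $\Delta_{\max}(\mu)=\osc(\mu)$, and $\Delta_{\min}(\mu)$ is the gap between the two best arms.

\begin{definition}[\textbf{Width of the Robust Region}]
The misspecification of $\mu$ and the width of the robust region are
\[
\rho(\mu)=\min_{\theta\in\R^d}\|\mu-\Phi\theta\|_\infty,
\qquad
W(\Phi)=\sup_{\mu\text{ robust}}\frac{\rho(\mu)}{\Delta_{\max}(\mu)} .
\]
\end{definition}

\paragraph{Features and Arms}
Let $\Omega\subset\R^m$ be compact, with an interior $\Omega^\circ$ that is connected and dense in $\Omega$. Let $\nu$ be the uniform distribution on $\Omega^\circ$. The arms are distinct points $Z_1,\dots,Z_K\in\Omega$, and $\phi_i=\phi(Z_i)$.

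\begin{assumption}[\textbf{Two Degrees of Freedom}]\label{as:features}
The map $\phi$ is real analytic on a connected open set $\Omega'\supset\Omega$, and its $d$ coordinates are linearly independent functions. At every $z\in\Omega$, we have $\phi(z)\ne0$ and the matrix $[\phi(z),D\phi(z)]$ has rank at least $3$.
\end{assumption}

\begin{remark}
The assumption forces $m\ge2$ and $d\ge3$. It holds for every independent analytic family that contains the constant $1$ and two coordinates of $z$, and so for polynomials of any positive degree in two or more variables. It holds for Gaussian bumps of equal width whose distinct centers are not collinear. Uniform features on the unit sphere of $\R^d$, $d\ge3$, are the case $\phi(z)=z/\|z\|_2$ on a spherical shell.
\end{remark}

\begin{definition}[\textbf{Designs and Admissible Scales}]
We consider two kinds of sequences of arm sets.
\begin{itemize}
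\item In the \emph{random design}, $Z_1,Z_2,\dots$ are independent with law $\nu$, and the $K$-th set consists of the first $K$ points. The admissible scales are $s=K^{-(d-1)+\eta}$ with fixed $\eta\in(0,1)$.
\item A \emph{dense design} is any sequence of arm sets whose mesh $h=\max_{z\in\Omega}\min_i\|z-Z_i\|_2$ tends to zero. A sequence $s$ is an admissible scale if $s\to0$ and $s/h\to\infty$.
\end{itemize}
A statement holds \emph{eventually} if it holds for all but finitely many sets of the sequence, almost surely in the random design.
\end{definition}

\paragraph{Reversal of the Fitted Ranking}
For a nonconstant $g\in\R^K$, let $\bar g_i=(g_i-\min g)/\osc(g)$ be its rescaling to $[0,1]$.

\begin{definition}[\textbf{Reversible Instance}]
For $\epsilon\in(0,1)$, the instance $\mu$ is \emph{$\epsilon$-reversible} if it has two nonconstant fits $g,g'$ with $|\bar g_i+\bar g'_i-1|\le\epsilon$ for every arm $i$.
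\end{definition}

The best arm of one such fit is nearly the worst arm of the other. In particular, the two fits have no common maximizer, and $\mu$ is not robust.

\begin{theorem}[Reversal, Proof in Appendix~\ref{ap:theorems}]\label{th:reversal}
Let Assumption~\ref{as:features} hold, let $s$ be an admissible scale, and let $\epsilon\in(0,1)$. Eventually, every $\mu\in\R^K$ with $\rho(\mu)>s\,\Delta_{\max}(\mu)$ is $\epsilon$-reversible.
\end{theorem}

\begin{remark}
The proof uses two basic solutions. By continuity, the theorem also holds if all weights are required to be positive.
\end{remark}

\begin{corollary}[Width of the Robust Region]\label{co:width}
Under Assumption~\ref{as:features}:
\begin{enumerate}
\item[(a)] In the random design, $W(\Phi)\le K^{-(d-1)+o(1)}$ almost surely.
\item[(b)] There are $C,h_0>0$, depending only on $\phi$ and $\Omega$, such that $W(\Phi)\le Ch$ for every arm set of mesh $h\le h_0$.
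\item[(c)] Let $\mu:\Omega\to\R$ be bounded. If one point $z^*\in\Omega$ maximizes the fit of $\mu$ under every finitely supported sampling distribution, then $\mu=\theta^\top\phi$ for some $\theta$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{th:reversal} with $\eta=1/2,1/3,\dots$. If (b) fails, there are arm sets with $h_n\le n^{-2}$ and $W>nh_n$. This contradicts the theorem with $s=nh_n$. For (c), suppose that $\mu$ is not of the stated form. Then it has misspecification $\rho_0>0$ on some finite set. Take a dense design whose sets contain this set and $z^*$, and let $s=\sqrt h$. Eventually $\rho\ge\rho_0>s\Delta_{\max}$, so there are two fits that $z^*$ does not both maximize.
\end{proof}

\paragraph{Comparison with the Smallest Gap}
We say that the model has an \emph{intercept} if the first coordinate of $\phi$ is the constant $1$.

\begin{theorem}[One Comparison, Proof in Appendix~\ref{ap:theorems}]\label{th:pair}
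Let Assumption~\ref{as:features} hold for a model with an intercept, and let $s$ be an admissible scale. Eventually, the following holds for all $\mu$ and all arms $i,j$. If $(\phi_i-\phi_j)^\top\PL(\mu)\ge0$ for every $\Lambda$, then
\[
\|\phi_i-\phi_j\|_2\;\rho(\mu)\le s\,\big(\mu_i-\mu_j+2\rho(\mu)\big).
\]
\end{theorem}

\begin{corollary}\label{co:gap}
Under the same hypotheses on the features, in the random design, almost surely every robust instance satisfies $\rho(\mu)\le K^{-(d-2)+o(1)}\Delta_{\min}(\mu)$, uniformly in $\mu$.
\end{corollary}

\begin{proof}
The matrix $D\phi$ has rank at least $2$, so near each point of $\Omega$ some two coordinates of $\phi$ form a submersion. By compactness, $\Pr(\|\phi_1-\phi_2\|_2\le u)\le Cu^2$. Fix $\eta<1/3$. Some two of the first $K$ features are within $K^{-1-\eta}$ of each other with probability at most $CK^{-2\eta}$. This is summable along $K=2^n$. Since the minimum distance decreases with $K$, eventually all distances exceed $(2K)^{-1-\eta}$. For any $i\ne j$ as in Theorem~\ref{th:pair}, we then have, eventually,
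\begin{equation}\label{eq:gap}
\mu_i-\mu_j\ge\big((2K)^{-1-\eta}K^{d-1-\eta}-2\big)\rho(\mu)\ge K^{d-2-3\eta}\rho(\mu).
\end{equation}
Apply this to the two best arms.
\end{proof}

\begin{remark}
One attraction of the robust region is that it can contain instances whose misspecification exceeds their gap. For these features it eventually contains none. All robust instances have $\rho=o(\Delta_{\min}/\sqrt d)$, which is, up to logarithmic factors, the regime of \citet{zhang}.
\end{remark}

\subsection{Contextual Linear Bandits}

\paragraph{Problem Statement}
The rows of $\Phi$ are now indexed by $K$ context--action pairs $(x,a)$, with at least two actions per context. Each pair is represented by a point of $\Omega$. The instance is robust if, in every context, every fit has the true optimal action $\mathrm{OPT}(x)$ as its unique maximizer \citep[Section 2.2]{bg}. Here $\Delta_{\min}$ is the smallest gap in any context.

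\begin{corollary}\label{co:context}
Let Assumption~\ref{as:features} hold for a model with an intercept.
\begin{enumerate}
\item[(a)] In the random design, almost surely, every robust contextual instance satisfies $\rho(\mu)\le K^{-(d-2)+o(1)}\Delta_{\min}(\mu)$. The bound is uniform over $\mu$ and over the ways of grouping the $K$ points into contexts.
\item[(b)] If $\Omega=\mathcal X\times\mathcal A$ and all pairs are available, every bounded robust reward function is realizable.
\end{enumerate}
\end{corollary}

\begin{proof}
For $a\ne\mathrm{OPT}(x)$, the rows $(x,\mathrm{OPT}(x))$ and $(x,a)$ have different features and satisfy the hypothesis of Theorem~\ref{th:pair}. Thus \eqref{eq:gap} gives (a). For (b), fix two such rows and any finite set $F\subset\Omega$. Apply Theorem~\ref{th:pair}, with $s=\sqrt h$, to a dense design containing the two rows and $F$. The right side tends to zero, so the misspecification on $F$ is zero. Since $F$ is arbitrary, $\mu$ is realizable.
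\end{proof}

\subsection{Examples of Misspecified Robust Bandits}

The exponent in Corollary~\ref{co:width}(a), and hence in Theorem~\ref{th:reversal}, is optimal for every $d\ge3$.

\begin{theorem}[Matching Instances]\label{th:tight}
Let $d\ge3$, $\Omega=[0,1]^{d-1}$ and $\phi(z)=(1,z)$, and use the random design. For each $\delta\in(0,\frac12)$, with probability at least $1-9d\delta-o(1)$,
\[
W(\Phi)\ge\frac{\delta^2}{6d}\,K^{-(d-1)} .
\]
Consequently, $\log W(\Phi)/\log K\to-(d-1)$ in probability.
\end{theorem}

\begin{proof}
Let $\theta=(0,-1,\dots,-1)$, let $k$ minimize $\|Z_i\|_1$, and put $u=\delta K^{-(d-1)}$. We use three events.

The first is that $\|Z_k\|_1\le(1-\delta)\|Z_j\|_1$ for all $j\ne k$. For $t\le1$, the volume of $\{z\in\Omega:\|z\|_1\le t\}$ is proportional to $t^{d-1}$. Conditioning on the second smallest norm shows that the event fails with probability at most $d\delta+o(1)$. On this event,
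\[
\theta^\top(\phi_k-\phi_j)\ge\delta\|Z_j\|_1\ge\tfrac\delta2\|\phi_k-\phi_j\|_2 ,
\]
so every parameter at distance less than $\delta/2$ from $\theta$ selects $k$ uniquely.

The second is that $\phi_1$ has distance more than $u$ from every hyperplane spanned by other features. Consider a unit vector $v=(v_0,v')$. If some coordinate of $v'$ has size at least $1/(4d)$, then $\Pr(|v^\top\phi_1|\le u)\le8du$. Otherwise $|v_0|\ge3/4$, and $|v^\top\phi|\ge1/2$ on $\Omega$. A union bound shows that the event fails with probability at most $8d\delta$.

The third is that $Z_1$ is a convex combination of the other points. It has probability $1-o(1)$, and together with the first event it gives $k\ne1$.

Obtain $\mu$ from $\Phi\theta$ by lowering the reward of arm $1$ by $t=\delta u/3$. Its optimal arm is $k$. A basic solution with $1\notin J$ equals $\theta$, and one with $1\in J$ is within $t/u=\delta/3$ of $\theta$. By Fact~\ref{fa:basic}, $\mu$ is robust. Every model respects the convex combination in the third event, while $\mu$ violates it by $t$. Hence $\rho(\mu)\ge t/2$. Finally, $\Delta_{\max}(\mu)\le d$. The limit follows from Corollary~\ref{co:width}(a), since $\delta$ is arbitrary.
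\end{proof}

The next examples show that the rank condition cannot be dropped, and that the rate $K^{-(d-1)}$ does not hold for all well-spread arm sets.

\begin{proposition}\label{pr:examples}
(a) Let $d\ge2$ and $\phi(z)=(1,z,\dots,z^{d-1})$ on $[0,1]$. Along every dense design, $\liminf W(\Phi)>0$.

(b) For the features of Theorem~\ref{th:tight} on the grid $\{0,\frac1n,\dots,1\}^{d-1}$ with $n\ge2$, we have $W(\Phi)\ge c_d/K$ for some $c_d>0$.
\end{proposition}

\begin{proof}
(a) Let $\mu(z)=z+z^d/(2d)$. Its interpolant at $z_1,\dots,z_d$ is
\[
z+\frac{1}{2d}\Big(z^d-\prod_{j=1}^d(z-z_j)\Big),
\]
whose derivative is at least $1/2$ on $[0,1]$. By Fact~\ref{fa:basic}, $\mu$ is robust, and $\Delta_{\max}\le2$. If $\rho\to0$ along a subsequence, the best approximating polynomials would be bounded, and a limit of them would equal $\mu$. This is impossible because $\mu$ has degree $d$.

(b) Every determinant $\det\Phi_J$ is an integer multiple of $n^{-(d-1)}\ge1/K$. Thus $\|\Phi_J^{-1}\|\le C_dK$ for invertible $\Phi_J$, where $C_d\ge1$. Every parameter at distance less than $1$ from $\theta=(0,-1,\dots,-1)$ selects the origin uniquely. Lower the reward of one arm that is not a corner by $1/(2C_dK)$, and conclude as in Theorem~\ref{th:tight}.
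\end{proof}

\section{Conclusion}

For analytic features with two degrees of freedom and many arms, selecting the right arm under every sampling distribution requires nearly exact values. For random arms the tolerance is at most $K^{-(d-1)+o(1)}$, and no smaller general bound is possible. A theory of large misspecification for these models must therefore use information about which sampling distributions an algorithm produces. The condition of \citet{bg} for MDPs fixes one behavior policy, and so is not restricted by our results.

Our constants come from compactness and are not explicit. We leave open the case where $d$ grows with $K$, the optimal power of $h$ in Corollary~\ref{co:width}(b), and the optimal exponent in Corollary~\ref{co:gap}.

\appendix

\section{Proofs of Theorems}\label{ap:theorems}

Assumption~\ref{as:features} is in force throughout the appendices. Constants $C$ do not depend on the arm set or on the rewards.

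\subsection{Nearly Singular Tuples}

Let $\z=(z_1,\dots,z_d)\in(\Omega')^d$ be such that $\phi(z_2),\dots,\phi(z_d)$ are independent. Let $v=v(\z)$ be their unit normal, oriented by $\det(v,\phi(z_2),\dots,\phi(z_d))>0$. Define smooth functions $\lambda_b(\z)$ and $\tau(\z)$ by
\[
\phi(z_1)=\sum_{b=2}^d\lambda_b\,\phi(z_b)+\tau v .
\]
Differentiating this identity and taking the inner product with $v$ gives
\begin{equation}\label{eq:grad}
\nabla_{z_1}\tau=D\phi(z_1)^\top v,\qquad
\nabla_{z_b}\tau=-\lambda_b\,D\phi(z_b)^\top v\quad(b\ge2).
\end{equation}
Let $\cU$ be the open set of such tuples in $\Omega'\times(\Omega^\circ)^{d-1}$ at which all $d$ gradients are nonzero. In particular, every $\lambda_b$ is nonzero on $\cU$.

\begin{definition}[\textbf{Crossings and Covers}]
A \emph{crossing} is a tuple in $\cU$ with $\tau=0$. A \emph{cover} is a finite family of open balls $N_1,\dots,N_L$, with closures in $\cU$, such that each $z\in\Omega$ is the first point of a crossing in some $N_\ell$.
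\end{definition}

By Lemma~\ref{le:crossing}, each $z\in\Omega$ is the first point of a crossing. Since $\nabla_{z_2}\tau\ne0$, the first points of the crossings in an open ball form an open set. Thus, if we choose a crossing for each $z\in\Omega$ and any sufficiently small ball around it, finitely many of these balls form a cover.

The \emph{defect} of a function $f$ at $\z$ is
\[
e_\z(f)=f(z_1)-\sum_{b=2}^d\lambda_b f(z_b).
\]
Note that $e_\z(\theta^\top\phi)=\tau\,\theta^\top v$. For an ordered tuple $J$ of $d$ distinct arms, let $Z_J$ be its tuple of points, and let $e_J(r)$ be the defect of $r\in\R^K$ at $Z_J$. If $Z_J\in\cU$ and $\tau(Z_J)\ne0$, then $\Phi_J$ is invertible and
\begin{equation}\label{eq:basic}
\Phi_J^{-1}r_J=\theta'_J+q_J(r)\,v(Z_J),\qquad q_J(r)=\frac{e_J(r)}{\tau(Z_J)} .
\end{equation}
Here $\theta'_J$ is the vector orthogonal to $v$ that interpolates $r$ at $J_2,\dots,J_d$. On the balls of a fixed cover, $\|\theta'_J\|_2\le C\|r\|_\infty$.

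Both theorems follow from the next statement: every residual is amplified, with both signs, inside a single ball.

\begin{proposition}[Proof in Appendix~\ref{ap:key}]\label{pr:key}
Fix a cover, an admissible scale $s$ and a constant $M>0$. Eventually, for every $r\in\R^K$ with $\|r\|_\infty=\rho(r)=1$, there are a ball $N_\ell$ and tuples $J^+,J^-$ with $Z_{J^\pm}\in N_\ell$, $\tau(Z_{J^\pm})\ne0$ and
\[
q_{J^+}(r)\ge M/s,\qquad q_{J^-}(r)\le-M/s .
\]
\end{proposition}

\subsection{Reversal and Pairwise Comparisons}

\begin{proof}[Proof of Theorem~\ref{th:reversal}]
Put $\delta=\epsilon/32$. For the normal $v$ of a crossing, the function $v^\top\phi$ is nonconstant by \eqref{eq:grad}. Choose a cover of balls $N_\ell$ centered at crossings with normals $v_\ell$, and put $a_\ell=\osc_\Omega(v_\ell^\top\phi)>0$. We take the balls so small that
\[
\sup_\Omega|(v(\z)-v_\ell)^\top\phi|\le\delta a_\ell\qquad(\z\in N_\ell).
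\]
The arms become dense in both designs, so eventually $\osc(\Phi v_\ell)\ge a_\ell/2$ for all $\ell$.

Rescale $\mu$ so that $\rho(\mu)=1$. Then $\mu=\Phi\theta+r$ with $\|r\|_\infty=\rho(r)=1$, and $\osc(\mu)<1/s$. Take $J^\pm$ from Proposition~\ref{pr:key}, and write $q^\pm=q_{J^\pm}(r)$. By \eqref{eq:basic}, the corresponding fits are
\[
g^\pm=\mu-r+\Phi\theta'_{J^\pm}+q^\pm\,\Phi v(Z_{J^\pm}).
\]
Hence, if $M$ is a large enough constant,
\[
\Big\|\frac{g^\pm-(\min\mu)\one}{|q^\pm|}\mp\Phi v_\ell\Big\|_\infty
\le\delta a_\ell+\frac sM\Big(\frac1s+C\Big)\le2\delta a_\ell .
\]
In particular, $g^\pm$ are nonconstant. Any nonconstant vectors $g,y$ satisfy $\|\bar g-\bar y\|_\infty\le4\|g-y\|_\infty/\osc(y)$. So $\bar g^\pm$ is within $16\delta$ of the rescaling of $\pm\Phi v_\ell$. These two rescalings sum to $\one$, which gives $\|\bar g^++\bar g^--\one\|_\infty\le\epsilon$.
\end{proof}

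\begin{proof}[Proof of Theorem~\ref{th:pair}]
Let $S$ be the set of unit vectors with first coordinate zero. Because of the intercept, no $c\in S$ is a multiple of any $\phi(z)$. By Lemma~\ref{le:crossing}, each $c\in S$ has a cover on whose balls $|c^\top v|$ is bounded away from zero. The same cover serves all nearby $c$. By compactness, there are $\gamma>0$ and finitely many covers such that each $c\in S$ satisfies $|c^\top v|\ge\gamma$ on all balls of one of them. Apply Proposition~\ref{pr:key} to each of these covers, with $M=2/\gamma$.

The claim is immediate if $\rho(\mu)=0$ or $\phi_i=\phi_j$. Otherwise, rescale and write $\mu=\Phi\theta+r$ as above. Let $c=(\phi_i-\phi_j)/\|\phi_i-\phi_j\|_2\in S$. The sign of $c^\top v$ is constant on each ball of the cover for $c$. So one tuple $J\in\{J^+,J^-\}$ has $q_J(r)\,c^\top v(Z_J)\le-2/s$, and
\[
0\le c^\top\Phi_J^{-1}\mu_J\le c^\top\theta+C-2/s .
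\]
Eventually this gives $c^\top\theta\ge1/s$. It remains to note that $\|\phi_i-\phi_j\|_2\,c^\top\theta\le\mu_i-\mu_j+2$.
\end{proof}

\section{Amplification of Every Residual}\label{ap:key}

We prove Proposition~\ref{pr:key} by contradiction. A one-sided bound on $q_J$ bounds the defect from below on one side of $\{\tau=0\}$, and from above on the other. Averaging over thin slabs on the two sides gives an integral equation, whose only solutions are realizable. We then show that the residual converges uniformly to such a solution.

\subsection{Averages over Slabs}

For $t>0$, let $\chi_t^\pm(\z)=t^{-1}\one\{t\le\pm\tau(\z)\le2t\}$. Functions supported in $\cU$ are extended by zero.

\begin{lemma}\label{le:slab}
Let $G\in C_c^\infty(\cU)$.
\begin{enumerate}
\item[(i)] For each $j$, we have $\int|G|\chi_t^\pm\,\nu(dz_j)\le C$, uniformly in $t$ and the other variables.
\item[(ii)] For each $b\ge2$, the functions
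\[
k^\pm_{G,b,t}(z_1,z_b)=\int G\chi_t^\pm\prod_{j\ne1,b}\nu(dz_j)
\]
converge uniformly, as $t\to0$, to a smooth function $k_{G,b}$ that is the same for both signs.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$. Since $\nabla_{z_j}\tau\ne0$, a finite partition of unity reduces us to the case where $\tau$ can replace one scalar coordinate of $z_j$ on the support of $G$. After this change of variables, the Lebesgue integral of $G\chi^\pm_t$ over $z_j$ is
\[
\frac1t\int_t^{2t}\widetilde G\big(\pm u,(z_i)_{i\ne j}\big)\,du ,
\]
where $\widetilde G$ is smooth and compactly supported. For (i), apply this to a smooth majorant of $|G|$, and use that $\nu$ has bounded density. For (ii), choose $j\notin\{1,b\}$, which is possible because $d\ge3$. The variable $z_j$ lies in $\Omega^\circ$, where $\nu$ has constant density. The display converges uniformly to $\widetilde G(0,\cdot)$, and we integrate out the remaining variables.
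\end{proof}

For every ball with rational center and radius whose closure lies in $\cU$, fix a smooth function that is positive on the ball and zero elsewhere. Let $\cH$ be this countable family. For $H\in\cH$ and bounded measurable $f$, define the smooth functions
\[
\omega_H(z)=\int k_{H,2}(z,z')\,\nu(dz'),\qquad
T_Hf(z)=\sum_{b=2}^d\int k_{H\lambda_b,b}(z,z')f(z')\,\nu(dz').
\]
By Lemma~\ref{le:slab}, as $t\to0$,
\begin{equation}\label{eq:average}
\int H\chi_t^\pm\,e_\z(f)\,\nu(dz_2)\cdots\nu(dz_d)\longrightarrow\omega_H(z_1)f(z_1)-T_Hf(z_1),
\end{equation}
uniformly over $z_1\in\Omega$ and $|f|\le1$. Every $f=\theta^\top\phi$ has defect $O(t)$ on the slabs, so it satisfies $\omega_Hf=T_Hf$ on $\Omega$.

Fix a cover, and call $H\in\cH$ \emph{subordinate} if its support lies in one of the balls $N_\ell$. We have $\omega_H\ge0$. The change of variables above shows that $\omega_H(z)>0$ if $H$ is positive at a crossing with first point $z$. By compactness, there is a finite set $\cH_0$ of subordinate functions with
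\begin{equation}\label{eq:positive}
\min_{z\in\Omega}\sum_{H\in\cH_0}\omega_H(z)>0 .
\end{equation}

\begin{lemma}[Rigidity]\label{le:rigid}
Let $f$ be bounded and measurable. If $\omega_Hf=T_Hf$ holds $\nu$-almost everywhere for every subordinate $H$, then $f=\theta^\top\phi$ $\nu$-almost everywhere, for some $\theta$.
\end{lemma}

\begin{proof}
Sum the identities over $\cH_0$ and use \eqref{eq:positive}. This shows that $f$ has a smooth version on $\Omega^\circ$, for which the identities hold everywhere on $\Omega^\circ$.

Let $\z$ be a crossing in a ball of the cover, with $z_1\in\Omega^\circ$. We claim that $e_\z(f)=0$. Otherwise, choose a subordinate $H$ with $H(\z)>0$, on whose support the defect has one sign and size at least some $\delta>0$. The limit in \eqref{eq:average} then has size at least $\delta\omega_H(z_1)>0$, a contradiction.

Now fix such a crossing $\z^0$. Choose orthonormal coordinates in which $\phi=(\psi,y)$, where $y=v(\z^0)^\top\phi$ and $\psi$ takes values in $\R^{d-1}$. For $p$ in a small box around $0\in\R^{d-1}$, let
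\[
S_p=\{z:y(z)=p^\top\psi(z)\}.
\]
Since $\nabla y(z_b^0)\ne0$, there are smooth maps $p\mapsto z_b(p)\in S_p$ with $z_b(0)=z_b^0$, for $b=1,\dots,d$. Any tuple near $\z^0$ with all its points on $S_p$ is a crossing, so $f$ has zero defect there.

Write $\psi_b=\psi(z_b(p))$. The vectors $\psi_2,\dots,\psi_d$ form a basis of $\R^{d-1}$. Define the smooth map $u(p)$ by $u(p)^\top\psi_b=f(z_b(p))$ for $b\ge2$. Zero defect gives the same identity for $b=1$. Next, replace one point $z_b(p)$ by any $z\in S_p$ near $z_b^0$. The function $f-u(p)^\top\psi$ has zero defect at the new crossing, and it vanishes at the other $d-1$ points. All coefficients in the defect are nonzero, so
\begin{equation}\label{eq:section}
f(z)=u(p)^\top\psi(z)\qquad\text{for $z\in S_p$ near any $z_b^0$.}
\end{equation}

If $w\perp\psi_b$, then $z_b(p)\in S_{p+tw}$ for all small $t$. By \eqref{eq:section}, $u(p+tw)^\top\psi_b$ is constant in $t$, so $\psi_b^\top Du(p)\,w=0$. Thus each of $\psi_1,\dots,\psi_d$ is an eigenvector of $Du(p)^\top$. Since $\psi_1=\sum_{b\ge2}\lambda_b\psi_b$ with all $\lambda_b\ne0$, the eigenvalues coincide, and $Du(p)=\alpha(p)I$.

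It follows that $u_j$ depends only on $p_j$. As $d-1\ge2$, the identity $\alpha(p)=u_1'(p_1)=u_2'(p_2)$ shows that $\alpha$ is constant. So $u(p)=u(0)+\alpha p$. Every $z$ near $z_1^0$ lies on $S_p$ for the small vector $p=y(z)\psi(z)/\|\psi(z)\|_2^2$. Then \eqref{eq:section} gives
\[
f(z)=u(0)^\top\psi(z)+\alpha y(z).
\]
Hence $f$ has the form $\theta^\top\phi$ near every point of $\Omega^\circ$. By analyticity, the coordinates of $\phi$ are independent on every nonempty open set, so the local coefficient $\theta$ is unique. It is locally constant, and $\Omega^\circ$ is connected.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:key}}

Choose a slab thickness $t=o(s)$ as follows. In a dense design, let $t=\sqrt{hs}$, so that also $h=o(t)$. In the random design, let $t=K^{-(d-1)+\eta/2}$.

Suppose that the conclusion fails along a subsequence of arm sets, with residuals $r$. For each $\ell$, one of the two required tuples is missing. On a further subsequence, there are therefore fixed signs $\sigma_\ell$ with $\sigma_\ell q_J(r)\ge-M/s$ whenever $Z_J\in N_\ell$ and $\tau(Z_J)\ne0$. It follows that
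\begin{equation}\label{eq:oneside}
\sigma_\ell\,\sgn(\tau(Z_J))\,e_J(r)\ge-o(1)
\qquad\text{if $Z_J\in N_\ell$ and $0<|\tau(Z_J)|\le3t$,}
\end{equation}
uniformly in $J$. We will find a $\theta$ such that $\|r-\Phi\theta\|_\infty\to0$ along a further subsequence. This contradicts $\rho(r)=1$.

\paragraph{Dense Designs}
Let $f_K(z)$ be the value of $r$ at the arm nearest to $z$, with ties broken by index. Let $H\in\cH$ be supported in $N_\ell$. Take $\z$ in its support with $z_1\in\Omega$ and $t\le\pm\tau(\z)\le2t$, and round each point to its nearest arm. This changes $\tau$ and each $\lambda_b$ by $O(h)=o(t)$. Eventually, the rounded tuple lies in $N_\ell$ and has $0<\pm\tau\le3t$. So \eqref{eq:oneside} gives $\pm\sigma_\ell e_\z(f_K)\ge-o(1)$. Using \eqref{eq:average} with both signs, we obtain
\[
\sup_\Omega|\omega_Hf_K-T_Hf_K|\to0 .
\]
Pass to a subsequence on which $f_K\to f$ weak-$*$ in $L^\infty(\nu)$. The kernel of $T_H$ is continuous, so $T_Hf_K\to T_Hf$ uniformly. Hence $\omega_Hf=T_Hf$ almost everywhere, and Lemma~\ref{le:rigid} gives $f=\theta^\top\phi$. Therefore $\omega_H(f_K-\theta^\top\phi)\to0$ uniformly on $\Omega$. Summing over $\cH_0$ and using \eqref{eq:positive} gives $\|r-\Phi\theta\|_\infty\to0$.

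\paragraph{The Random Design}
The slabs are now much thinner than the mesh, so we cannot round. Instead we average over the tuples of arms that fall in the slabs. For $G\in C_c^\infty(\cU)$ and $b\ge2$, define $K\times K$ matrices with zero diagonal by
\begin{align*}
A^\pm_{G,b}(i,j)&=K^{-(d-1)}\sum_{J:\,J_1=i,\;J_b=j}(G\chi_t^\pm)(Z_J),\\
\bar A^\pm_{G,b}(i,j)&=\frac{(K-2)\cdots(K-d+1)}{K^{d-1}}\;k^\pm_{G,b,t}(Z_i,Z_j)
\qquad(i\ne j).
\end{align*}
By Lemma~\ref{le:slab}, $\bar A^\pm_{G,b}(i,j)=K^{-1}(k_{G,b}(Z_i,Z_j)+o(1))$, uniformly over $i\ne j$. Put $\beta=\eta/(4d)$. By Lemma~\ref{le:trace}, each difference $A-\bar A$ eventually satisfies
\begin{equation}\label{eq:error}
\|A-\bar A\|_{\mathrm{op}}\le K^{-\beta},\qquad\|(A-\bar A)\one\|_\infty\le K^{-\beta}.
\end{equation}
We work on the probability-one event where $K^{-1}\sum_i\delta_{Z_i}\to\nu$ weakly and \eqref{eq:error} eventually holds for each of the countably many matrices $A^\pm_{H,2}$ and $A^\pm_{H\lambda_b,b}$, $H\in\cH$. This event does not depend on $r$. We use repeatedly that weak convergence of uniformly bounded signed measures on $\Omega$ is uniform over a bounded equicontinuous family, such as $\{k_{G,b}(z,\cdot):z\in\Omega\}$.

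\emph{Step 1: two-sided bounds.}
Let $H\in\cH$ be supported in $N_\ell$. Put
\[
B_H^\pm=\sum_{b=2}^dA^\pm_{H\lambda_b,b},\qquad
\bar B_H^\pm=\sum_{b=2}^d\bar A^\pm_{H\lambda_b,b},\qquad
E_H^\pm=B_H^\pm-\bar B_H^\pm .
\]
By \eqref{eq:error}, $(A^\pm_{H,2}\one)_i=\omega_H(Z_i)+o(1)$ uniformly in $i$. Since $|H\lambda_b|\le CH$, the absolute row sums of $B_H^\pm$ are bounded. Also, the entries of $\bar B_H^\pm$ are $O(1/K)$, and $\|E_H^\pm\|_{\mathrm{op}}=O(K^{-\beta})$.

Multiply \eqref{eq:oneside} by $K^{-(d-1)}(H\chi_t^\pm)(Z_J)$, and sum over the tuples with $J_1=i$. This gives, for both signs and uniformly in $i$,
\begin{equation}\label{eq:sandwich}
\pm\sigma_\ell\big(\omega_H(Z_i)r_i-(B_H^\pm r)_i\big)\ge-o(1).
\end{equation}
So $\omega_H(Z_i)r_i$ lies between $(B_H^+r)_i$ and $(B_H^-r)_i$, up to $o(1)$.

\emph{Step 2: the weak limit.}
Pass to a subsequence on which $K^{-1}\sum_ir_i\delta_{Z_i}$ converges weakly. Since $|r_i|\le1$, the limit is $f\nu$ for some $|f|\le1$. Then $(\bar B_H^\pm r)_i=T_Hf(Z_i)+o(1)$ uniformly in $i$. Moreover,
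\[
K^{-1}\|E_H^\pm r\|_1\le K^{-1/2}\|E_H^\pm r\|_2=O(K^{-\beta}).
\]
Thus \eqref{eq:sandwich} implies
\[
\frac1K\sum_i\big|\omega_H(Z_i)r_i-T_Hf(Z_i)\big|\to0 .
\]
Testing against continuous functions gives $\omega_Hf=T_Hf$ almost everywhere. By Lemma~\ref{le:rigid}, $f=\theta^\top\phi$.

\emph{Step 3: uniform convergence.}
Replace $r$ by $r-\Phi\theta$. This changes the defects in \eqref{eq:oneside} by $O(t)$ and keeps $r$ bounded, so \eqref{eq:sandwich} still holds. The weak limit is now zero, so $\|\bar B_H^\pm r\|_\infty\to0$. By \eqref{eq:positive} and \eqref{eq:sandwich},
\begin{equation}\label{eq:iterate}
|r_i|\le C\sum_{H\in\cH_0}\big(|(B_H^+r)_i|+|(B_H^-r)_i|\big)+o(1),
\end{equation}
uniformly in $i$. We claim that, for each fixed $n\ge1$, there is a decomposition
\[
r=y+y',\qquad\|y\|_2=O(K^{1/2-n\beta}),\qquad\|y'\|_\infty\to0 .
\]
It suffices to bound $|r|$ entrywise by a sum of two nonnegative vectors with these two properties. For $n=1$, use \eqref{eq:iterate} and $Br=\bar Br+Er$, where we omit the indices $H$ and $\pm$. Given the decomposition for $n$, write
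\[
Br=By'+\bar By+Ey .
\]
The three terms satisfy
\begin{gather*}
\|By'\|_\infty\le C\|y'\|_\infty\to0,\qquad
\|\bar By\|_\infty\le CK^{-1/2}\|y\|_2\to0,\\
\|Ey\|_2=O(K^{1/2-(n+1)\beta}).
\end{gather*}
Now \eqref{eq:iterate} gives the claim for $n+1$. Taking $n>1/(2\beta)$ yields $\|r\|_\infty\to0$, as required. \qed

\section{Technical Lemmas}

\begin{lemma}[Existence of Crossings]\label{le:crossing}
Let $z_1\in\Omega$ and $c\in\R^d\setminus\R\phi(z_1)$. There is a crossing with first point $z_1$ and $c^\top v\ne0$.
\end{lemma}

\begin{proof}
Let $V(z)$ be the column space of $[\phi(z),D\phi(z)]$. We first show that, if $d\ge4$, then
\begin{equation}\label{eq:four}
\dim\big(V(z)+\R\phi(z_1)\big)\ge4\qquad\text{for some }z\in\Omega'.
\end{equation}
Suppose not. Near $z_1$, the space $V(z)$ then has dimension $3$ and contains $\phi(z_1)$. Choose a basis of $\R^d$ whose first vector is $\phi(z_1)$ and whose first three vectors span $V(z_1)$. Near $z_1$, divide $\phi$ by its first coordinate. The resulting map has constant rank $2$. By the constant rank theorem, it has the form $(1,y,\Gamma(y))$, where $y=y(z)\in\R^2$ is a submersion, $y(z_1)=0$, $\Gamma(0)=0$ and $D\Gamma(0)=0$.

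The condition $\phi(z_1)\in V(z)$ now reads $\Gamma(y)=D\Gamma(y)y$. So $\Gamma(ty)/t$ is constant for $t\in(0,1]$, and letting $t\to0$ gives $\Gamma=0$. The last coordinate of $\phi$ then vanishes near $z_1$, and hence identically. This contradicts independence and proves \eqref{eq:four}.

Next, take unknowns $z_2,\dots,z_{d-1}\in\Omega'$ and $\xi_1,\dots,\xi_{d-1},\zeta,\zeta'\in\R^m$. Let $F=(\phi(z_1),\dots,\phi(z_{d-1}))$, and let $F_{-b}$ omit column $b$. Consider the determinants
\begin{align*}
&\text{(a)}\quad\det(F,c),\\
&\text{(b)}\quad\det(F,D\phi(z_b)\xi_b)&&(1\le b\le d-1),\\
&\text{(c)}\quad\det(F_{-b},D\phi(z_2)\zeta,D\phi(z_2)\zeta')&&(1\le b\le d-1,\ b\ne2).
\end{align*}
We check that none vanishes identically. The values of $\phi$ span $\R^d$, so the points that appear in only one column can be chosen last, to complete a basis. It suffices to make the remaining columns, including $\phi(z_1)$ when it appears, independent.

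For (a), this is the hypothesis on $c$. For (b) and (c) with $b=1$, it follows from $\dim V\ge3$. For (b) with $b\ge2$, choose $z_b\in\Omega$ with $\phi(z_b)$ independent of $\phi(z_1)$, and again use $\dim V\ge3$. For (c) with $b\ge3$, we have $d\ge4$. The inequality in \eqref{eq:four} holds on an open set, in which we choose $z_2$ with $\phi(z_2)$ independent of $\phi(z_1)$.

The determinants are analytic on a connected domain. Hence they are all nonzero for one choice of the unknowns with $z_2,\dots,z_{d-1}\in\Omega^\circ$. Let $v$ be a unit normal to the columns of $F$. By (a) and (b), $c^\top v\ne0$ and $D\phi(z_b)^\top v\ne0$ for $b\le d-1$.

The set $\{v^\top\phi=0\}$ is thus a smooth hypersurface near $z_2$. Some nontrivial combination of $\zeta$ and $\zeta'$ is tangent to it. Let $\gamma$ be a curve in the hypersurface that starts at $z_2$ with this velocity, and write
\[
\phi(\gamma(t))=\sum_{b=1}^{d-1}\alpha_b(t)\phi(z_b).
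\]
Then $\alpha_2(0)=1$. For $b\ne2$ we have $\alpha_b(0)=0$, and $\alpha_b'(0)\ne0$ by (c). Put $z_d=\gamma(t)$ for a small $t\ne0$. All $\alpha_b(t)$ are nonzero, $z_d\in\Omega^\circ$, and $D\phi(z_d)^\top v\ne0$. Therefore $\phi(z_2),\dots,\phi(z_d)$ form a basis of $v^\perp$, all $\lambda_b$ are nonzero, and $\tau=0$. By \eqref{eq:grad}, the tuple is a crossing.
\end{proof}

\begin{lemma}[Concentration of Slab Averages]\label{le:trace}
In the random design, let $t=K^{-(d-1)+\kappa}$ with $\kappa\in(0,1)$. Fix $G\in C_c^\infty(\cU)$, $b\ge2$ and a sign, and put $E=A^\pm_{G,b}-\bar A^\pm_{G,b}$. Almost surely, for all large $K$, both $\|E\|_{\mathrm{op}}$ and $\|E\one\|_\infty$ are at most $K^{-\kappa/(2d)}$.
\end{lemma}

\begin{proof}
Call positions $1$ and $b$ of a tuple its \emph{ends}, and the other $d-2\ge1$ positions \emph{inner}. Put $X(\z)=(G\chi_t^\pm)(\z)-k^\pm_{G,b,t}(z_1,z_b)$, so that
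\[
E(i,j)=K^{-(d-1)}\sum_{J:\,J_1=i,\;J_b=j}X(Z_J).
\]
The integral of $X$ over the inner variables is zero. By Lemma~\ref{le:slab}(i), $|X|\le C/t$ and $\int|X|\,\nu(dz_j)\le C$ for each $j$.

Fix an integer $p\ge3d/\kappa$. Expand either $\tr\big((EE^\top)^p\big)$ or $\sum_i(E\one)_i^{2p}$. In both cases we obtain a sum of terms
\[
K^{-2p(d-1)}\prod_{n=1}^{2p}X(Z_{J^n}),
\]
indexed by a starting arm $i_0$ and tuples $J^1,\dots,J^{2p}$. Each $J^n$ has a designated end, its \emph{anchor}, which is either $i_0$ or an end of $J^{n-1}$.

Group the terms by the pattern of equalities among their indices. The number of patterns depends only on $p$ and $d$. In a given pattern, let $m_n\le d-1$ be the number of indices of $J^n$ that differ from $i_0$ and occur in no earlier tuple. Call $J^n$ \emph{fresh} if $m_n=d-1$. The pattern contains at most $K^{1+\sum_nm_n}$ terms.

Bound the expectation of a term by treating its factors in reverse order. If $m_n\ge1$, integrate $|X(Z_{J^n})|$ over a new variable, which gives at most $C$. If $m_n=0$, use the bound $C/t$. The pattern therefore contributes at most
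\[
C^{2p}K\prod_{n=1}^{2p}K^{m_n-(d-1)}\,t^{-\one\{m_n=0\}} .
\]
A fresh tuple contributes a factor $1$ to this product. Every other tuple contributes at most $K^{-\kappa}$.

We claim that a pattern with nonzero expectation has at least $2p/d$ tuples that are not fresh. Let $J^n$ be fresh. One of its inner indices $j$ must occur in a later tuple, since otherwise integrating over its inner variables gives zero. Let $J^{n'}$ be the first later tuple containing $j$. The index $j$ is not its anchor: it is not $i_0$, it is not an end of $J^n$, and it occurs in no tuple between $J^n$ and $J^{n'}$. So $J^{n'}$ contains two old indices and is not fresh.

Charge $J^n$ to $J^{n'}$. Different fresh tuples use different indices $j$, so each tuple receives at most $d-1$ charges. This proves the claim.

Both expectations are consequently at most $C_pK^{1-2p\kappa/d}$. By Markov's inequality, each of the two norms exceeds $K^{-\kappa/(2d)}$ with probability at most $C_pK^{1-p\kappa/d}\le C_pK^{-2}$. The Borel--Cantelli lemma completes the proof.
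\end{proof}

\end{document}
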